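# Population estimation from noisy sightings, with known and unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—We estimate the size $k$ of a population from uniform samples seen through a noisy channel, so that repeats cannot be recognized. Members have i.i.d. features, and we treat large populations for which $k^{1-\gamma}$ samples suffice. For an arbitrary known channel we find the sample size needed for a given accuracy and confidence. The leading constant is exact as the accuracy tightens, apart from an additive cost for locating $k$ roughly. For records with $d$ independent fields, bounded alphabets and transition probabilities bounded below, we give one stopping rule that knows neither the field distributions nor the noise. At fixed accuracy and confidence it loses only a factor polynomial in $d$, and a loss of order $\sqrt d$ can be unavoidable.

## I. SUMMARY

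Wildlife surveys by genotype, casualty counts from testimonies, and database deduplication all infer the size of a population from how often its members are seen again. In each of them, two sightings of one member can differ, and sightings of different members can look alike. We determine how long one must sample in this situation, first when the noise is known and then when it is not.

Formally, the $k$ members have independent *features* with law $P$. Each *sighting* picks a member uniformly, with replacement, and passes its feature through a channel $W$, with fresh noise each time. Only the outputs are observed. We write $Q$ for the law of one output and assume $W(dy|x)=w(x,y)Q(dy)$. A *model* is a triple $\theta=(k,P,W)$.

A *rule*, possibly randomized, stops after $N$ sightings and reports $\hat k$. It is $(\alpha,\delta)$-*accurate* at $\theta$ if each of the events $\hat k>(1+\alpha)k$ and $\hat k<(1-\alpha)k$ has probability at most $\delta/2$. Probabilities include the draw of the features. Let $\Phi$ be the standard normal distribution function, and define $z$ by $\Phi(-z)=\delta/2$.

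### A. Earlier approaches

Without noise, Orlitsky, Santhanam and Viswanathan [1] stop at the $r$th repeat. This takes about $\sqrt{2kr}$ samples, and $r$ of order $\alpha^{-2}\ln(2/\delta)$ is enough. Sequential tagging of this kind goes back to Goodman [2].

With noise, records are commonly linked by likelihood ratios, following Fellegi and Sunter [3]. Several population estimators correct for misidentification or bypass linkage [4], [5], [6]. As far as we know, this literature does not determine the necessary sample size. Johndrow, Lum and Dunson [7] show that linkage is often impossible. Their simulations suggest that the population size may still be estimable, and they ask which quantities are.

The closest sharp results we know are those of Jiao, Wu and Xu [8]. They find thresholds for detecting a hidden matching between two lists of proportional sizes, with the law of a matched pair known. Here a vanishing fraction of the sample is repeated, a member may appear many times, and the repeats must be counted accurately.

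### B. Our approach

Let $\nu=nQ$ and
$$g_m(y_1,\dots,y_m)=k^{1-m}\int\prod_{i=1}^m w(x,y_i)\,P(dx).\tag{1}$$
Roughly, $g_m$ gives the odds that $m$ sightings come from one member rather than from $m$ different ones. Define the *effective number of repeats*
$$J(n,k)=\sum_{m\ge2}\frac{(m-1)^2}{m!}\int\frac{g_m^2}{1+g_m}\,d\nu^m ,\tag{2}$$
and let $n_r(k)$ solve $J(n,k)=r$. These formulas make sense for real $n$ and $k$.

Our results concern large $k$ and sample sizes at most $k^{1-\gamma}$, for a fixed $\gamma>0$.

1. *Known noise.* Put $r=z^2/\alpha^2$. For small $\alpha$ and any $(P,W)$, an accurate rule stops with high probability within $(1+o(1))n_r(k)+O(n_1(k)\ln\ln k)$ sightings (Theorem 6). No accurate rule stops within $(1-\varepsilon)n_r(k)$ with probability tending to one (Theorem 7).
2. *Unknown noise.* Let records have $d$ independent fields over bounded alphabets. Each field has its own unknown law and its own unknown channel, with transition probabilities bounded below. One rule is accurate on all such models in the above range. For fixed $\alpha$ and $\delta$ it uses $d^{O(1)}n_1(k)$ sightings (Theorem 9). A factor of order $\sqrt d$ is necessary in general (Theorem 10).

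For records of logarithmic length, ignorance of the noise therefore costs only a polylogarithmic factor. We do not determine the best power of $d$, and the rule of Theorem 9 is not computationally efficient.

**Example 1.** Let $r$ be fixed and $k$ large.

(a) For noiseless labels drawn uniformly from an alphabet whose size tends to infinity, $J\sim n^2/2k$. Hence $n_r\sim\sqrt{2kr}$, as in [1].

(b) Let a feature be a random line in the affine plane over $\mathbb F_p$, and a sighting a random point of it. As $p\to\infty$, the term $m=2$ of (2) stays below $n^2/k^2$, while the others tend to their noiseless values. Hence $n_r\sim(3rk^2/2)^{1/3}$, and pairs are useless.

(c) Take $d$ independent fields. Suppose that in each field, the law of two sightings of one member is at least a constant away, in total variation, from that of two independent sightings. For large $d$, Hoeffding's inequality gives a set of record pairs with probability at least $1/2$ under the first law and at most $e^{-cd}$ under the second. Cauchy–Schwarz on this set gives
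$$n_r^2\le 8r\,(k^2e^{-cd}+k).$$
So our range contains every such population with $\ln k=O(d)$, even when records are far too short to identify anyone.

## II. PRELIMINARIES: SAMPLES OF POISSON SIZE

Fix $\gamma\in(0,1/2]$ and $M=\lceil1/\gamma\rceil+2$. Implied constants depend only on $\gamma$ unless stated otherwise. Write $t=n/k$. An integral with no measure shown is over all arguments, each with respect to $\nu$. From (1),
$$g_1=1,\qquad\int g_{m+1}(y,y')\,\nu(dy')=t\,g_m(y),\qquad\int g_m=kt^m.\tag{3}$$
Thus $J=O(kt^2)$ for $t\le1$, and $n_1(k)\ge c\sqrt k$. Jensen's inequality for the term $m=2$ gives $J\ge t^2/4$.

Multiplying $k$ by $a\ge1$ multiplies the $m$th term of (2) by a factor between $a^{2-2m}$ and $a^{1-m}$. Multiplying $n$ by $a$ multiplies it by $a^m$. Therefore
$$n_{ar}(k)\le\sqrt a\,n_r(k),\qquad \sqrt a\,n_r(k)\le n_r(ak)\le a^2n_r(k).\tag{4}$$

Call $(n,k)$ *sparse* if $n\le8k^{1-\gamma}$ and $t\le1/2$. Then $kt^{1/\gamma}=O(1)$, so
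$$\sum_{m>M}m^2\,\frac{kt^m}{m!}=O(t^3)=O(tJ).\tag{5}$$
In particular, as $t\to0$ in the sparse range, changing $n$ and $k$ by factors $1+o(1)$ changes $J$ by a factor $1+o(1)$.

A *batch of mean size $n$* is an unordered collection of $\mathrm{Poi}(n)$ fresh sightings. In it, the members are sighted independently, $\mathrm{Poi}(t)$ times each. In the *Poisson population* there are $\mathrm{Poi}(k)$ members instead, each again sighted $\mathrm{Poi}(t)$ times.

**Lemma 1.** The laws of a batch in the actual and the Poisson population are within total variation distance $t$.

*Proof.* The numbers of members sighted are $\mathrm{Bin}(k,p)$ and $\mathrm{Poi}(kp)$, with $p=1-e^{-t}\le t$. These laws are within distance $p$ [9]. Given that number, the two batches have the same law. ∎

Batches from the actual population are independent given the features $X=(X_1,\dots,X_k)$. The next lemma, proved by the method of [10], shows that this conditioning changes little.

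**Lemma 2.** If $F$ is a $[0,1]$-valued function of a batch and $\beta>0$, then
$$\Pr\big(E[F|X]\ge EF+\beta\big)\le e^{-2\beta^2/t},$$
and likewise for the lower tail.

*Proof.* Let the event have probability $p>0$. The law of $X$ conditioned on it has relative entropy $\ln(1/p)$ from $P^k$. The set $A$ of sighted members is independent of $X$ and contains each member with probability at most $t$. By Shearer's inequality, the relative entropy of the marginal on $A$, averaged over $A$, is at most $t\ln(1/p)$. The batch depends on $X$ only through this marginal. Pinsker's inequality gives $2\beta^2\le t\ln(1/p)$. ∎

## III. THE SOFT REPETITION APPROACH

We weight every tuple of sightings by how much it resembles a repeat, and subtract the weight due to chance. Throughout this section the population is Poisson.

### A. Moments of the soft count

For a bounded symmetric kernel $f$ with $m$ arguments, let
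$$I_m(f)=\sum_{j=0}^m(-1)^{m-j}\binom mj\sum_{i_1,\dots,i_j\ \text{distinct}}\int f(Y_{i_1},\dots,Y_{i_j},\cdot)\,d\nu^{m-j},\tag{6}$$
where the $Y_i$ are the sightings in the batch.

We treat two models at once. Let $\theta$ and $\theta'$ have the same $Q$ and both be sparse at $n$. They may coincide. Put
$$\hat g_m=\max(g_m,g'_m),\qquad \hat t=t+t',\qquad \hat J=J+J'.$$
Let $\chi_m$ indicate that $\hat g\le1$ on every nonempty proper subtuple of the $m$ arguments. Call a symmetric kernel $f_m$ *admissible* if $|f_m|\le\chi_m\min(1,\hat g_m)$.

By (3), integrating out one argument of $\hat g_{m+1}$ gives at most $\hat t\hat g_m$. For $2\le m\le M$,
$$\int\min(\hat g_m,\hat g_m^2)=O(\hat J),\qquad\int(1-\chi_m)\hat g_m=O(\hat t\hat J).\tag{7}$$
The first bound follows from (2). For the second, sum over the subtuple on which $\hat g>1$, integrate out the other arguments, and use the first.

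**Lemma 3.** For admissible kernels $f_2,\dots,f_M$, under $\theta$,
$$EI_m(f_m)=\int f_mg_m+O(\hat t\hat J),$$
$$\mathrm{Cov}\big(I_m(f_m),I_l(f_l)\big)=\mathbf 1_{m=l}\;m!\int f_m^2(1+g_m)+O(\hat t^{1/2}\hat J).$$

*Proof.* For a set $U$ of arguments, write $g_U$ and $f_U$ for the functions of order $|U|$ evaluated at them. Group the sightings by member. This shows that tuples of distinct sightings have intensity $\sum\prod_Ug_U$ with respect to the product of $\nu$'s, where the sum is over partitions of the arguments into blocks $U$.

Since $g_1=1$, a singleton block cancels against the term of (6) in which that argument is integrated. So $EI_m(f_m)$ is the sum of $\int f_m\prod g_U$ over partitions with no singleton.

In a product $I_mI_l$, arguments of the two factors may be assigned the same sighting. Identify such arguments, so that the kernels have possibly overlapping argument sets $B$ and $B'$. Call a block *crossing* if it meets both sets. The covariance is the sum of
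$$\Gamma=\int f_Bf_{B'}\prod_Ug_U\tag{8}$$
over all identifications and all partitions of $B\cup B'$ that have a crossing block and no singleton outside $B\cap B'$.

We use one estimate repeatedly. Take disjoint proper subsets $U$ of $B$, one of which, $U_0$, has at least two elements. On the support of $f_B$ all $\hat g_U\le1$, so
$$\int|f_B|\prod_Ug_U\le\int\hat g_B\,\hat g_{U_0}\mathbf 1\{\hat g_{U_0}\le1\}=O(\hat t\hat J).\tag{9}$$
This proves the formula for the mean.

In (8), let $A\subseteq B$ and $A'\subseteq B'$ consist of the arguments in crossing blocks. Put
$$H=\int|f_B|\prod_{U\subseteq B\setminus A}g_U\;d\nu^{B\setminus A},$$
and define $H'$ likewise. Apply Cauchy–Schwarz with weight $\prod_{\rm crossing}g_U$, and then (3). This gives $\Gamma^2\le\Gamma_1\Gamma_2$, where
$$\Gamma_1=t^{|A'\setminus A|}\int H^2\prod_{U\ \rm crossing}g_{U\cap A}\;d\nu^A$$
and $\Gamma_2$ is defined symmetrically. There are three cases.

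- If $A\ne B$, then $H\le1$, and every $g_{U\cap A}\le1$ on the support of $H$. Hence $\Gamma_1\le\int H=O(\hat t\hat J)$ by (9).
- If $A=B$ and the partition induced on $B$ is neither one block nor all singletons, then $\Gamma_1=O(\hat t\hat J)$ by (9).
- Otherwise $\Gamma_1=O(t^{|A'\setminus A|}\hat J)$ by (7).

The same holds for $\Gamma_2$. So $\Gamma=O(\hat t^{1/2}\hat J)$ unless $B=B'$ and the partition is one block or all singletons. With the $m!$ identifications, these two partitions give the main term. ∎

### B. Characterization of the score

Now take $\theta'=\theta$ and
$$f_m=\chi_m\frac{g_m}{1+g_m},\qquad2\le m\le M.$$
Then $f_m^2(1+g_m)=f_mg_m$. By (5) and (7),
$$\sum_{m=2}^M\frac{(m-1)^2}{m!}\int f_mg_m=(1+O(t))J.\tag{10}$$

The likelihood of a batch is a sum over all its partitions. The following lemma controls its derivative without evaluating that sum.

**Lemma 4.** For sparse $(n,k)$ there is a centered random variable $G$ such that
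$$-k\,\partial_k\,EF=E[FG]$$
for every function $F$ of the batch bounded by a polynomial in the batch size. Moreover $\mathrm{Var}\,G=(1+O(\sqrt t))J$. Along any sequence of sparse pairs and channels with $t\to0$ and $J\to\infty$, $G/\sqrt J$ tends in law to a standard normal.

*Proof.* Call the set of all sightings of one member a *cluster*. The clusters of size $m$ form independent Poisson processes with intensities $e^{-t}g_m\nu^m/m!$. In particular, the singletons form a Poisson process $S$ with intensity $e^{-t}\nu$.

Only the mean numbers of clusters, $ke^{-t}t^m/m!$, depend on $k$. So the required identity holds for the centered sum, over all clusters, of $c_m=m-1-t$, where $m$ is the cluster size. That sum has too large a variance, and we reduce it by moving weight from the clusters onto $S$.

Mecke's formula [11] expresses an expected sum over tuples of distinct points of a Poisson process as an integral against the product intensity, with the tuple added to the process. For any bounded symmetric $v$ it gives
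$$E\Big[F\!\!\sum_{\text{clusters }B,\ |B|=m}\!\!v(B)\Big]=E\Big[F\!\!\sum_{B\subseteq S,\ |B|=m}\!\!e^{(m-1)t}v(B)g_m(B)\Big].\tag{11}$$
Indeed, both sides equal $\frac{e^{-t}}{m!}\int EF(\text{batch}+y)\,v(y)g_m(y)\,\nu^m(dy)$.

Take $v_m=\chi_m/(1+g_m)$ for $2\le m\le M$, and $v_m=f_m=0$ for $m>M$. By (11), we may let $G$ be the centered version of
$$\sum_{m\ge2}c_m\Big[\sum_{\text{clusters},\ |B|=m}(1-v_m(B))+e^{(m-1)t}\sum_{B\subseteq S,\ |B|=m}f_m(B)\Big]-t|S|.$$

Let $I_j^S$ be (6) for the process $S$ and its own intensity. These variables are orthogonal for different $j$, and $\mathrm{Var}\,I^S_j(\varphi)=j!\,e^{-jt}\int\varphi^2$ [11]. Inverting (6), the part of $G$ that depends on $S$ is $\sum_{j\ge1}I_j^S(\varphi_j)/j!$, where
$$\varphi_j=e^{(j-1)t}\sum_{m\ge\max(j,2)}\frac{c_m}{(m-j)!}\int f_m\,d\nu^{m-j}-t\,\mathbf 1_{j=1}.$$

For $1\le j<m$ we have $\int f_m\,d\nu^{m-j}\le t\,g_j\mathbf 1\{g_j\le1\}$. Hence
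$$|\varphi_j-(j-1)f_j|=O(t)\min(1,g_j)\qquad(2\le j\le M).$$
For $j=1$, the identity $\sum_{m\ge2}c_mt^{m-1}/(m-1)!=t$ gives
$$\varphi_1=-\sum_{m\ge2}\frac{c_m}{(m-1)!}\int(1-v_m)g_m\,d\nu^{m-1}\in[-t,0].$$
For $m\le M$ we have $1-v_m=f_m+(1-\chi_m)$. So (5) and (7) give $\int|\varphi_1|=O(J)$, and therefore $\int\varphi_1^2=O(tJ)$.

The same decomposition of $1-v_m$, with (5) and (7), handles the cluster sums. Altogether $\mathrm{Var}(G-G_0)=O(tJ)$, where $G_0$ is the centered version of
$$\sum_{m=2}^M(m-1)\Big[\sum_{\text{clusters},\ |B|=m}f_m(B)+\frac{I_m^S(f_m)}{m!}\Big].$$
By independence, orthogonality and (10),
$$\mathrm{Var}\,G_0=\sum_{m=2}^M\frac{(m-1)^2}{m!}\int f_m^2\,(e^{-t}g_m+e^{-mt})=(1+O(t))J.$$

For asymptotic normality it suffices to show that the $p$th cumulant of $G_0$ is $O_p(J)$ for each $p\ge3$. The cluster sums contribute multiples of $\int f_m^pg_m=O(J)$.

For the part depending on $S$ we use the diagram formula [12]. A joint cumulant of $p$ variables $I^S_m(f_m)$ is a sum of $O_p(1)$ integrals of the product of their kernels. In each integral, arguments of different kernels are identified so that every argument occurs in at least two kernels and the resulting hypergraph is connected.

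Each $f_m$ has the following property: it is nonnegative, and its integral over any proper subset of its arguments, including the empty subset, is at most 1. While at least three kernels remain, merge two that overlap into
$$h(y,a,b)=\int f(x,y,a)f'(x,y,b)\,d\nu(x).$$
Here $x$ lists the shared arguments used by no other kernel, and $y$ lists the other shared arguments. By connectedness, $(y,a,b)$ is nonempty.

The kernel $h$ has the same property. If an argument of $f$, say, is held fixed, integrate first over the chosen arguments among $b$ and then over those of $f$. Also, if $(y,a)$, say, is nonempty, Cauchy–Schwarz gives $h^2\le\int ff'^2\,d\nu(x)$. Integrating over $a$ first yields $\int h^2\le\int f'^2$.

The last two kernels have the same arguments. By Cauchy–Schwarz, the whole integral is at most $\max_m\int f_m^2=O(J)$. ∎

## IV. KNOWN NOISE: ESTIMATION FROM $r$ EFFECTIVE REPEATS

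Given a trial size $\kappa$, compute the kernels $f_m$ of Section III-B with $\kappa$ in place of $k$, and put
$$T=\sum_{m=2}^M\frac{m-1}{m!}\,I_m(f_m).$$
Let $x=\kappa/k$, and let $\mu(x)=ET$ in the Poisson population of true size $k$.

In the partition sums in the proof of Lemma 3, all terms are now nonnegative, and each block $U$ scales as $x^{|U|-1}$. So $\mu$ is a known polynomial of degree less than $M$, with nonnegative coefficients and $\mu(0)=0$. Suppose $(n,\kappa)$ is sparse, and write $J=J(n,\kappa)$ and $t=n/\kappa$. The one-block terms with (10), and Lemma 3 at $x=1$, give for every $x>0$
$$x\mu'(x)\ge\min(1,x)^M(1-O(t))J,\qquad\mathrm{Var}\,T\le\max(1,x)^{2M}(1+O(\sqrt t))J.\tag{12}$$
Our estimate equates $T$ with its mean: $\hat k=\kappa/\mu^{-1}(T)$, with $\hat k=\infty$ if $T\le0$.

**Lemma 5.** Along any sequence of channels and sparse pairs $(n,k)$, $(n,\kappa)$ with $t\to0$, $J\to\infty$ and $\kappa/k\to1$, the variable $\sqrt J\ln(\hat k/k)$ tends in law to a standard normal.

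*Proof.* By Lemma 1 we may use the Poisson population. By Lemma 4 and (12),
$$\mathrm{Cov}(T,G)=x\mu'(x)\ge(1-o(1))J,$$
while $T$ and $G$ both have variance at most $(1+o(1))J$. Hence $\mathrm{Var}(T-G)=o(J)$ and $x\mu'(x)\sim J$. Thus $(T-\mu(x))/\sqrt J$ is asymptotically standard normal.

Since $\mu$ has bounded degree and nonnegative coefficients, $u\mu'(u)\sim J$ whenever $u\to1$. Inverting $\mu$ proves the lemma. ∎

A pilot search supplies $\kappa$.

**Theorem 6.** Given $\gamma$ and $\delta,\varepsilon\in(0,1)$, there are $\alpha_0,k_*,C>0$ with the following property. Let $(P,W)$ be known, $\alpha\le\alpha_0$ and $r=z^2/\alpha^2$. Let $k_*\le k_0\le k_1<\infty$, and suppose $n_r(\kappa)\le\kappa^{1-\gamma}$ for all real $\kappa\in[k_0,k_1]$. Then one rule is $(\alpha,\delta)$-accurate at every size $k\in[k_0,k_1]$, and with probability at least $1-\varepsilon$,
$$N\le(1+\varepsilon)\,n_r(k)+C\,n_1(k)\ln\big(2+\ln(k/k_0)\big).$$

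*Proof.* Choose $0<\xi\le\varepsilon/4$ with $\Phi(-z\sqrt{1+\varepsilon})+4\xi\le\delta/2$. The final estimate will come from one batch of mean size $n_{(1+\varepsilon)r}(\kappa)$.

Take $\eta>0$ and $\alpha_0$ small and $k_*$ large. Then, whenever $|\ln(\kappa/k)|\le2\eta$, each tail of that estimate has probability at most $\Phi(-z\sqrt{1+\varepsilon})+\xi$. Otherwise some sequence would contradict Lemma 5. We also require $\sqrt{1+\varepsilon}\,e^{4\eta}<1+\varepsilon$. By (4), this makes the pairs involved sparse.

*The pilot.* Try $\kappa_j=k_0e^{j\eta}$ for $j=0,1,\dots$, halting at the latest when $\kappa_j\ge e^\eta k_1$. At step $j$, draw $\ell_j=\lceil C'\ln(j+2)\rceil$ batches of mean size $n_s(\kappa_j)$. A batch votes to halt if $T\ge\mu(1)$, and the majority decides. Here $s$ is a large constant, and we shrink $\alpha_0$ so that $s\le r$.

Call a vote wrong if it is to halt while $x\le e^{-\eta}$, or to continue while $e^\eta\le x<e^{2\eta}$. In both cases (12) gives $|\mu(x)-\mu(1)|\ge c\eta s$ and $\mathrm{Var}\,T=O(s)$. By Chebyshev's inequality and Lemma 1, a vote is wrong with probability at most $1/8$ when $s$ and $k_*$ are large.

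By Lemma 2, and Hoeffding's inequality given $X$, the majority is wrong with probability at most $\exp(-c\kappa_j^\gamma)+e^{-\ell_j/8}$. These bounds sum to at most $\xi$ when $C'$ and $k_*$ are large. So with probability at least $1-\xi$, the pilot halts at one of the at most three grid values with $-\eta<\ln(\kappa/k)<2\eta$.

*Accuracy.* Given $X$, the final batch for a given $\kappa$ is independent of the pilot. By Lemma 2, outside an event of probability $\xi$, its conditional tail probabilities for these three values exceed the unconditional ones by at most $\xi$. Each tail of the rule therefore has probability at most $\Phi(-z\sqrt{1+\varepsilon})+4\xi\le\delta/2$.

*Sample size.* By (4), $n_s(\kappa_j)\le\sqrt s\,n_1(\kappa_j)$, and $n_1(\kappa_j)$ grows geometrically in $j$. So the pilot batches up to the last of the three values have total mean at most a constant times $n_1(k)\ln(2+\ln(k/k_0))$. The final batch has mean at most $\sqrt{1+\varepsilon}\,e^{4\eta}n_r(k)$. Both counts are Poisson with large means, and the bound follows. ∎

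By (5), $n_r/n_1\ge(r/2)^{1/M}$ in the sparse range once $t$ is small. The pilot is therefore negligible if $\alpha(\ln\ln k)^M\to0$, or if $\alpha\to0$ with $k/k_0$ bounded. The first term cannot be reduced.

**Theorem 7.** Given $\gamma,\delta,\varepsilon$, there are $\alpha_0,k_*>0$ with the following property. Let $k\ge k_*$, $n\le k^{1-\gamma}$ and $\alpha\le1/4$. For any $(P,W)$, a rule that is $(\alpha,\delta)$-accurate at all sizes in $[k,2k]$ satisfies, at size $k$,
$$\Pr(N\le n)\le\delta+O\big(\alpha\sqrt{J(n,k)}\big)+\varepsilon.$$
If $\alpha\le\alpha_0$, it also satisfies
$$\Pr(N\le n)\le\frac\delta2+\Phi\big(2\alpha\sqrt{J(n,k)}-z\big)+\varepsilon.$$

At $n=(1-\varepsilon')n_r(k)$ with $r=z^2/\alpha^2$, the second bound is at most $\delta/2+\Phi((1-2\varepsilon')z)+\varepsilon$. This is below one for small $\varepsilon$.

*Proof.* We argue along a sequence with $k\to\infty$. We may assume $n\ge k^{1/3}$, since $J(k^{1/3},k)\to0$. Let $k'$ be the least integer above $k(1+\alpha)/(1-\alpha)$.

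Take a batch of mean size $n'=(1+k^{-1/10})n$. Let $F$ be the probability that the rule, run on the batch in random order, stops within it and reports $\hat k\le(1+\alpha)k$. Let $p(\kappa)=EF$ in the Poisson population of size $\kappa$. Accuracy and Lemma 1 give
$$p(k)\ge\Pr(N\le n)-\delta/2-o(1),\qquad p(k')\le\delta/2+o(1).$$

Write $J=J(n,k)$. For $\kappa\in[k,k']$ we have $J(n',\kappa)\le(1+o(1))J$, so Lemma 4 gives $|\kappa p'(\kappa)|=|E[FG]|=O(\sqrt J)$. Also
$$\ln(k'/k)=\ln\frac{1+\alpha}{1-\alpha}+O(1/k),$$
and $\sqrt J/k\to0$. Integrating proves the first bound.

For the second, let $\alpha\to0$ and pass to a subsequence on which $\alpha\sqrt J$ converges in $[0,\infty]$. The limit $0$ is covered by the first bound, and the limit $\infty$ is trivial.

Otherwise $J\to\infty$. Uniformly over $\kappa\in[k,k']$, the variable $G/\sqrt J$ is asymptotically standard normal with bounded second moment. Among $[0,1]$-valued $F$ of mean $p$, $|E[FG]|$ is largest for a tail indicator of $G$. Hence
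$$|\kappa p'(\kappa)|\le\big(\Phi'(\Phi^{-1}(p))+o(1)\big)\sqrt J.$$
So while $p$ lies in a fixed compact subset of $(0,1)$, $\Phi^{-1}(p)$ changes at rate at most $(1+o(1))\sqrt J$ in $\ln\kappa$. It follows that $p(k)\le\Phi(2\alpha\sqrt J-z)+o(1)$. ∎

## V. UNKNOWN NOISE: ESTIMATION FROM INDEPENDENT FIELDS

When the channel is unknown, a shortage of apparent repeats could mean either a large population or heavy noise. We show that independent fields tell these explanations apart.

Let $P=\prod_{j\le d}P_j$ and $W=\prod_{j\le d}W_j$. Each field has known input and output alphabets of at most $1/q$ letters, where $q\le1/2$, and $W_j(y|x)\ge q$ for all $x,y$. For $\alpha\le1/4$, put
$$D=\frac{d\ln(8/\delta)}{q\alpha}.$$
Let $\mathcal C$ be the class of all such models with
$$k\ge D^C\quad\text{and}\quad n_1(k)\le k^{1-\gamma},$$
where $C=C(\gamma)$ is a sufficiently large constant. We write $n_1(\theta)$ to show the dependence on the model.

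### A. Separating models of different size

**Lemma 8.** There is $C_1=C_1(\gamma)$ such that the following holds for all large $C$. If $\theta,\theta'\in\mathcal C$ and $|\ln(k/k')|\ge\alpha/2$, then their batches of mean size $n=\min(n_1(\theta),n_1(\theta'))$ are at total variation distance at least $D^{-C_1}$.

*Proof.* By symmetry assume $J=1\ge J'$. Since $t,t'\le D^{-\gamma C}$, Lemma 1 lets us use Poisson populations. Write $\tau$ for the distance. By Cauchy–Schwarz, every statistic $Z$ satisfies
$$(EZ-E'Z)^2\le2\tau\,(EZ^2+E'Z^2).\tag{13}$$

*Equal output laws.* Suppose first that $Q=Q'$. In this step we need only that $\theta'$ is a sparse product model with $J'\le2$.

By (5), some $2\le m\le M$ has $\int g_m\min(1,g_m)\ge c$. Let $\pi$ be the probability measure proportional to $g_m\min(1,g_m)\nu^m$. View an $m$-tuple of records as a matrix $a$ with columns $a_1,\dots,a_d$, one per field. Let $p_j$ and $p'_j$ be the laws of column $j$, under the two models, for $m$ sightings of one member. Then
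$$\rho(a):=\frac{g'_m(a)}{g_m(a)}=\Big(\frac k{k'}\Big)^{m-1}\prod_j\rho_j(a_j),\qquad\rho_j=\frac{p'_j}{p_j}.$$

Put $\epsilon=E_\pi|1-\rho|$. Let $a^{j\to b}$ be $a$ with column $j$ replaced by $b$. The values of $p_j$ and $Q_j^m$ lie in $[q^m,1]$, so changing one column changes $\pi(a)$ by a factor of at most $q^{-3m}$. A column takes at most $q^{-m}$ values. Hence
$$E_\pi\sum_{j,b}|1-\rho(a^{j\to b})|\le dq^{-4m}\epsilon=:\epsilon'.$$

If $\epsilon'\le1/2$, some $a$ therefore has $|\ln\rho|\le2\epsilon'$ at $a$ and at every $a^{j\to b}$. Taking ratios gives $|\ln(\rho_j(b)/\rho_j(a_j))|\le4\epsilon'$ for all $j$ and $b$. Since $\sum_bp_j(b)\rho_j(b)=1$, this forces $|\ln\rho_j(a_j)|\le4\epsilon'$. Substituting in $\rho(a)$ gives $|\ln(k/k')|\le6d\epsilon'$.

So in every case $\epsilon'\ge\alpha/12d$, and $\epsilon\ge D^{-4M}/12$.

Now take $Z=I_m(f)$ with the admissible kernel
$$f=\chi_m\min(1,g_m)\,\mathrm{sign}(g_m-g'_m).$$
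By Lemma 3 and (7), $Z$ has second moment $O(1)$ under both models, and
$$EZ-E'Z=\int\min(1,g_m)\,|g_m-g'_m|+O(\hat t)\ge c\epsilon-O(\hat t).$$
For large $C$, (13) gives $\tau\ge\beta:=D^{-C_2}$, with $C_2=C_2(\gamma)$.

*General output laws.* Let $\Delta=\max_{j,y}|Q_j(y)-Q'_j(y)|$. The number of sightings with letter $y$ in field $j$ has mean $nQ_j(y)$ and variance at most $n+nt\le2n$, and similarly under $\theta'$. Centering it at $nQ_j(y)$ and applying (13) gives $\tau\ge\min(1,n\Delta^2)/10$. We are done unless $n\Delta^2\le\beta^2q^3/8d$, so assume this.

Put $\lambda=\Delta/q$, and form $\theta''$ from $\theta'$ by using the channels
$$W''_j(\cdot|x)=(1-\lambda)W'_j(\cdot|x)+Q_j-(1-\lambda)Q'_j.$$
The measure $Q_j-(1-\lambda)Q'_j$ is nonnegative and has mass $\lambda$. So $W''_j$ is a channel, and its output law is $Q_j$.

The relative entropy of $W''_j(\cdot|x)$ from $W'_j(\cdot|x)$ is at most their $\chi^2$-divergence, which is at most $4\lambda^2/q$. Condition on the features and on who was sighted. The batches of $\theta''$ and $\theta'$ then have relative entropy at most $4nd\lambda^2/q$. By Pinsker's inequality, they are within distance $\beta/2$.

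Moreover,
$$g''_m\le g'_m\Big(\frac{1+\lambda/q}{1-\lambda}\Big)^{md}.$$
Here $d\lambda/q\le D^2/\sqrt n$, which is tiny because $n\ge cD^{C/2}$. With (5), this gives $J''\le2$. The first step applies to $\theta$ and $\theta''$, and so $\tau\ge\beta/2$. ∎

### B. The stopping rule

We combine pairwise tests over a finite net, as in Le Cam [13], and stop on a likelihood ratio.

**Theorem 9.** For $C=C(\gamma)$ large enough, there is a rule, depending only on $\gamma,d,q,\alpha,\delta$ and the alphabets, that is $(\alpha,\delta)$-accurate at every $\theta\in\mathcal C$. At every $\theta\in\mathcal C$, with probability at least $1-\delta$,
$$N\le D^C\,n_1(\theta).$$

By Theorem 7, for $\delta\le1/4$ even a rule that knows $(P,W)$ needs a constant multiple of $n_1(\theta)$ sightings.

*Proof.* We first bound the sizes in $\mathcal C$. Since $w\le q^{-d}$, we have $\int g_m^2\le(tq^{-d})^m$. Hence $J=1$ forces $t\ge q^d/2$. As $t\le k^{-\gamma}$ at $n=n_1$, the largest size $K$ in $\mathcal C$ satisfies $\ln K=O(D)$.

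Group the models of $\mathcal C$ by $k$, by $\lceil n_1\rceil$, and by the entries of all $P_j$ and $W_j$ rounded down to multiples of $\delta q/(16dK^2)$. Coupling features and outputs field by field shows that, within a group, the laws of the first $K^2$ sightings are within distance $\delta/8$. Let $\mathcal N$ contain one model from each group. Then $\ln|\mathcal N|=O(D^3)$. Put $\Lambda=8|\mathcal N|/\delta$.

Call two models *far* if the logarithms of their sizes differ by at least $\alpha/2$. The rule is:

> Stop as soon as some model in $\mathcal N$ has likelihood at least $\Lambda$ times that of every model in $\mathcal N$ far from it, and report its size. Stop after $K^2$ sightings in any case.

Suppose the true model $\theta$ is in $\mathcal N$. The likelihood ratio of any other model to $\theta$ is a nonnegative martingale of mean one. By the maximal inequality, the probability that any of these ratios ever reaches $\Lambda$ is at most $|\mathcal N|/\Lambda=\delta/8$. Outside that event, a stop by the likelihood condition reports a size within $k(1\pm\alpha)$.

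To bound the stopping time, fix $\theta'\in\mathcal N$ far from $\theta$. Lemma 8 gives an event of one batch whose probabilities under $\theta$ and $\theta'$ differ by at least $D^{-C_1}$. Take $\ell=\lfloor D^C/4\rfloor$ batches, and compare the frequency of the event with the midpoint of the two probabilities.

The batches fit within $N_\theta=2\ell\lceil n_1(\theta)\rceil$ sightings except with probability $e^{-\ell/3}$. Apply Lemma 2, and Hoeffding's inequality given the features, each with deviation $D^{-C_1}/4$. We obtain a test on $N_\theta$ sightings whose two error probabilities are at most
$$\zeta=3\exp\big(-D^{\gamma C-2C_1}/8\big).$$

Consider the event that, at time $N_\theta$, the likelihood of $\theta$ is less than $\Lambda$ times that of $\theta'$. Splitting it by the outcome of the test bounds its probability under $\theta$ by $\zeta+\Lambda\zeta$. For large $C$,
$$|\mathcal N|(1+\Lambda)\zeta\le\delta/8.$$
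So except with probability $\delta/8$, the likelihood condition is met by time $N_\theta\le D^Cn_1(\theta)\le K^2$.

Passing from $\mathcal N$ to all of $\mathcal C$ preserves $k$ and $N_\theta$, and adds at most $\delta/8$ to the failure probability. The total is below $\delta/2$. ∎

### C. The cost of not knowing the noise

The factor in Theorem 9 cannot be replaced by a constant.

**Theorem 10.** Let $q=1/5$, $\alpha=1/10$ and $\delta=1/4$, and let $\gamma$ be sufficiently small. There is $c>0$ such that, for all large $d$, some $\theta\in\mathcal C$ with $k=16^d$ has the following property. Every rule that is $(\alpha,\delta)$-accurate on $\mathcal C$ satisfies
$$\Pr_\theta\big(N>c\sqrt d\,n_1(\theta)\big)\ge1/2.$$

*Proof.* Let $k=16^d$ and $k'=\lceil e^{4/17}k\rceil$, so that $k'/k>(1+\alpha)/(1-\alpha)$. For $u\in[0,1]$, let $\theta_u$ have size $k_u=k(k'/k)^u$ and uniform $\pm1$ fields. Each field passes through a binary symmetric channel, chosen so that two sightings of one member have correlation $b_u=1/4+u/d$. The crossover probability is $1/4+O(1/d)$, and $Q$ does not depend on $u$.

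Let $s_j$ be the product of the $j$th fields of two records. Then
$$g_2=k_u^{-1}\prod_j(1+b_us_j).$$
Since $w\le2^d$, we have $g_2\le4^{-d}$, and $\int g_m^2\le2^{-d}$ for all $m\ge3$ when $n\le k$. Thus
$$J=(1+o(1))\tfrac12t^2(1+b_u^2)^d+o(1).$$
So $n_1(\theta_u)$ is of order $k(17/16)^{-d/2}$, and $\theta_0,\theta_1\in\mathcal C$ for small $\gamma$ and large $d$.

Let $F$ be a $[0,1]$-valued function of a batch from the Poisson population. As in Lemma 4, $\partial_uEF=E[FG]$, where $G$ is the centered sum of $\partial_u\ln(e^{-t}g_m)$ over all clusters. This time we use (11) to move every cluster onto $S$. That replaces $G$ by the centered version of
$$\sum_{m\ge1}\ \sum_{B\subseteq S,\ |B|=m}e^{mt}\,\partial_u(e^{-t}g_m)(B).$$
The summands grow at most exponentially in $m$, so the series converges in mean square. By (3), its kernel of order $j$ is
$$e^{jt}\,\partial_u\sum_{m\ge j}e^{-t}\frac{t^{m-j}}{(m-j)!}\,g_j=e^{jt}\,\partial_ug_j,$$
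which vanishes for $j=1$. Therefore
$$|\partial_uEF|^2\le\sum_{j\ge2}\frac{e^{jt}}{j!}\int(\partial_ug_j)^2.$$

Take $n=2c\sqrt d\,n_1(\theta_0)$, so that $\int g_2^2=O(c^2d)$. Since $|\partial_u\ln g_j|=O(j)$, the terms with $j\ge3$ sum to $o(1)$. For $j=2$,
$$\partial_u\ln g_2=\frac1d\sum_{i=1}^d\frac{s_i}{1+b_us_i}-\ln\frac{k'}k.$$
Under the probability measure proportional to $g_2^2\nu^2$, the summands are independent and bounded, with mean
$$\frac{b_u}{1+b_u^2}=\frac4{17}+O(1/d).$$
So $\partial_u\ln g_2$ has mean square $O(1/d)$ under that measure, and $\int(\partial_ug_2)^2=O(c^2)$.

Integrating over $u$ and using Lemma 1, the batches of $\theta_0$ and $\theta_1$ are within distance $O(c)+o(1)$. The batch has at least $n/2$ sightings with probability $1-o(1)$. Choosing $F$ as in Theorem 7 gives
$$\Pr_{\theta_0}(N\le n/2)\le\delta+O(c)+o(1),$$
which is below $1/2$ for small $c$. ∎
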